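# The Communication Cost of One-Shot Distributed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ machines holds $n$ independent samples from a $d$-dimensional Gaussian linear model and sends a single $b$-bit message to a server. The feature covariance is well conditioned but unknown. We determine how much communication is needed when machines have fewer samples than features. For $n\le d^{1-\alpha}$ and $b\ge 3d$, the minimax squared error has order $\min\{1,\ d/(Mn)+d^2/(Mb)\}$. This is the error obtained by forwarding as many quantized samples as fit in a message. Matching the centralized error therefore takes $\Omega(nd)$ bits per machine, whereas earlier statistical lower bounds stop at order $d$. The conclusion holds up to a factor $d^{o(1)}$ whenever $n=o(d)$. When $n/d\to\gamma$, we show that $O(d)$ bits per machine give the centralized rate if $\gamma>1$ and cannot if $\gamma<1$.

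## 1 Introduction

Training data are often stored on many machines, and moving them can cost more than processing them. The simplest response is *one-shot* learning, in which every machine summarizes its data once and a server combines the summaries. For linear regression, the usual summary is the local least squares solution. It takes about $d$ bits, and averaging attains the error of the pooled estimator up to a constant, provided that each machine has appreciably more than $d$ samples.

We consider the opposite situation, where the pooled sample is large but every local problem is underdetermined. Local solutions are then biased, and averaging does not remove the bias. Can a different short summary do better? The known impossibility results for quadratic losses concern either a particular algorithm or data split by an adversary. Arjevani and Shamir [2] point out both limitations. For arbitrary protocols on independent samples, the question has, to our knowledge, remained open.

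We begin with upper bounds. A machine can always forward quantized samples at $O(d)$ bits each, which reaches the centralized error with $O(nd)$ bits. If the covariance is known, or if the machines may speak in turn, $d$ bits suffice.

Our main results are lower bounds. For $n\le d^{1-\alpha}$, **no one-shot protocol improves on forwarding samples by more than a constant factor**. This holds for Gaussian data with condition number at most two and unlimited computation. In particular, a machine restricted to $O(d)$ bits gains only a constant factor from holding $d^{0.99}$ samples instead of one. We also show that the threshold at which short messages become sufficient is exactly $n=d$.

The proof uses a latent factor whose influence on the label appears only after the covariance is inverted. Let $r\in\mathbb R^n$ contain the values of this factor on one machine, and let $W$ be a block of that machine's feature matrix. The server needs $W^Tr$, which would fit in a short message. By matching moments of the covariance spectrum, we make $r$ nearly isotropic given all of the local data. To the machine, $W^Tr$ is then a random one-dimensional projection of $W$. A contraction inequality shows that a $b$-bit message carries only about $b/n$ bits about such a projection.

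The model is defined next, and Section 2 reviews earlier work. Sections 3 and 4 give the protocols and their guarantees, and Section 5 states the lower bounds. Section 6 contains the proofs, with three lemmas deferred to the appendix. Section 7 lists what remains open.

### 1.1 Setup

Let $d\ge3$, and let $\mathcal P$ be the set of laws of $(x,y)$ given by
$$x\sim\mathcal N(0,\Sigma),\qquad y\mid x\sim\mathcal N(\theta^Tx,\sigma^2),\qquad \|\theta\|\le1,\quad I\preceq\Sigma\preceq2I,\quad 1\le\sigma^2\le2 .$$
All three parameters are unknown. Each of $M$ machines receives $n$ samples, all drawn independently from one $P\in\mathcal P$.

In a *one-shot protocol*, machine $i$ sends a message $\Pi_i\in\{0,1\}^b$ that is a measurable function of its samples and a public random seed. The server computes $\hat\theta$ from the messages and the seed. The minimax risk is
$$\mathcal R(M,n,b)=\inf_{\text{protocols}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat\theta-\theta\|^2 .$$
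It is within a factor of two of the minimax excess prediction risk. Without a communication limit it has order $\min\{1,d/(Mn)\}$, which we call the *centralized rate*. For $n<d$ we write
$$\ell=\frac{\log d}{\log(d/n)}\ge1,\qquad\text{so that}\qquad n=d^{1-1/\ell}.$$

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_{L^4}=(\mathbb E\|g\|^4)^{1/4}$. Logarithms are natural. The positive constants $c,C$ may change from line to line. They are universal, except that they may depend on $\alpha$ when that parameter is present.

## 2 Related Work

Zhang, Duchi and Wainwright [23] and Rosenblatt and Nadler [15] analyze averaging when local samples are large. Dobriban and Sheng [12] compute its efficiency for least squares, which vanishes as $n$ decreases to $d$. For identity covariance, they show that weighted ridge estimators keep a positive efficiency with any number of machines [11]. Our results show that no method with short messages retains this property under unknown covariance.

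Zhang, Duchi, Jordan and Wainwright [22] prove communication lower bounds for mean estimation and fixed-design regression, and Braverman et al. [9] sharpen and extend them. These bounds require order $d$ bits per machine for the centralized rate. An argument that also applies to known covariance or to interactive protocols cannot give more in our model, by Proposition 3.

The closest results concern one-round optimization. Shamir, Srebro and Zhang [17] show that averaging can fail on randomly partitioned data. Arjevani and Shamir [2] prove that every one-round protocol needs $\Omega(d^2)$ bits for certain quadratics, and note that their constructions do not arise from random partitions. The regression bounds of Clarkson and Woodruff [10] also use worst-case inputs. Salehkaleybar et al. [16] treat independent data, but for a nonparametric class of losses.

Several ingredients of our proof come from other problems. Encoding a regression vector in the covariance has been used for missing features [20] and for private regression on vertically partitioned data [3]. Kong and Valiant [14] use polynomial approximation of $\Sigma^{-1}$ and spectral moments to estimate explained variance from fewer than $d$ samples. Azizyan, Krishnamurthy and Singh [4] combine Fano's method with the contraction of Kullback–Leibler divergence between Gaussians under a random projection. We need such a contraction for arbitrary laws, and obtain it from a Brascamp–Lieb inequality on the rotation group [7].

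## 3 The Protocols

All of our protocols use one quantizer. Draw a standard Cauchy variable $\zeta$ from the public seed. A machine encodes $t\in\mathbb R$ by the bit $\mathbf 1\{\zeta<t\}$, from which the server computes
$$Q(t)=\pi(1+\zeta^2)\big(\mathbf 1\{\zeta<t\}-\mathbf 1\{\zeta<0\}\big).$$
On vectors, $Q$ acts coordinatewise with independent copies of $\zeta$. As in [18], we may first apply a public Haar rotation $O$. For a scale $B>0$, define
$$Q_B(g)=\frac{B}{\sqrt d}\,O^TQ\big(\sqrt d\,Og/B\big).$$

**Proposition 1 (Unbiased quantization).** *For every $t$, $\mathbb EQ(t)=t$ and $|Q(t)|\le\pi(1+t^2)$. If $g\in\mathbb R^d$ is independent of the quantizer's randomness and $\|g\|_{L^4}\le B$, then $Q_B(g)$ uses $d$ bits, has conditional mean $g$, and satisfies $\mathbb E\|Q_B(g)\|^2\le6\pi^2B^2$.*

We use three protocols.

**Forwarding.** Each machine encodes $\min\{n,\lfloor b/(2d+1)\rfloor\}$ samples as $(Q(x),Q'(x),Q''(y))$, using independent quantizers. The server runs stochastic gradient descent with the gradient estimate $Q(x)(Q'(x)^T\vartheta-Q''(y))$ at the point $\vartheta$. Quantizing $x$ twice to avoid bias is a device from [21].

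**Corrected local descent.** Each machine starts at zero and takes $L$ gradient steps of size $1/2$ on the loss $\frac12(x^T\vartheta-y)^2$, using disjoint minibatches of size $\lfloor n/L\rfloor$. It sends its last iterate through $Q_B$ and forwards one sample. The server averages the iterates and estimates their bias from the forwarded samples.

**Averaging.** Each machine sends its least squares solution through $Q_B$, and the server averages.

## 4 Upper Bounds and Consequences

**Theorem 2 (One-shot upper bounds).**

*(a) For all $M,n$ and $b\ge3d$,*
$$\mathcal R(M,n,b)\le C\Big(\frac d{Mn}+\frac{d^2}{Mb}\Big).$$

*(b) If $n\le d/\log d$ and $M\ge Cd\log d$, then $\mathcal R(M,n,4d)\le Ce^{-c\ell}\,d/M$.*

*(c) If $\alpha>0$ and $n\ge(1+\alpha)d+4$, then $\mathcal R(M,n,d)\le C/M$.*

The three parts correspond to the three protocols. Part (b) improves on forwarding only when $\ell$ is large. Part (c) gives the centralized rate when $n$ is a constant multiple of $d$.

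The difficulty of small local samples disappears if either feature of the model is relaxed.

**Proposition 3 (Known covariance or interaction).** *Let $n\le d$. Risk $Cd/(Mn)$ is attainable with $d$ bits per machine if $\Sigma$ is known. It is also attainable with unknown $\Sigma$ if each machine may read the earlier messages before sending its own.*

## 5 Lower Bounds

Our first lower bound applies to every number of machines and every message length.

**Theorem 4 (Small local samples).** *There are universal constants $\gamma_0,C>0$ such that, whenever $n\le\gamma_0d$,*
$$\mathcal R(M,n,b)\ge e^{-C\ell}\min\Big\{1,\frac{d^2}{Mb}\Big\}.$$

Let $\mathcal C(\varepsilon)=\min\{Mb:\mathcal R(M,n,b)\le\varepsilon\}$ be the total communication needed for error $\varepsilon$.

**Corollary 5 (Minimax rate).** *Fix $\alpha\in(0,1)$, and let $d$ be sufficiently large.*

*(a) If $n\le d^{1-\alpha}$, then for all $M$, all $b\ge3d$ and all $\varepsilon\le c$,*
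$$\mathcal R(M,n,b)\asymp\min\Big\{1,\ \frac d{Mn}+\frac{d^2}{Mb}\Big\},\qquad \mathcal C(\varepsilon)\asymp\frac{d^2}{\varepsilon},$$
*with constants depending only on $\alpha$.*

*(b) If $n\le d/\log d$ and $\varepsilon\le1/d$, then*
$$e^{-C\ell}\,\frac{d^2}{\varepsilon}\le\mathcal C(\varepsilon)\le Ce^{-c\ell}\,\frac{d^2}{\varepsilon}.$$

By part (a), once $Mn/d$ is large, the centralized rate requires $b=\Omega(nd)$. This is a constant number of bits for every entry of the data. By the triangle inequality, the same cost applies to approximating the pooled least squares solution to within its statistical error. Proposition 3 shows that interaction saves a factor of $n$. Part (b) shows that the exponential dependence on $\ell$ in Theorem 4 is necessary.

The next theorem covers every ratio $n/d$ below one.

**Theorem 6 (Threshold at $n=d$).** *For every $\alpha\in(0,1)$ there are $c,d_0>0$ such that, if $d\ge d_0$, $n\le(1-\alpha)d$ and $b\ge d$, then*
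$$\mathcal R(M,n,b)\ge c\,\min\{M,d\}^{c}\,\frac d{Mb}.$$

Suppose that $M,d\to\infty$ and $n/d\to\gamma>0$, so the centralized rate is $1/M$. If $\gamma>1$, Theorem 2(c) attains this rate with $d$ bits per machine. If $\gamma<1$, Theorem 6 shows that it requires $\Omega(d\min\{M,d\}^c)$ bits.

## 6 Proofs

We record three standard facts, then prove the upper bounds and the lower bounds in turn.

### 6.1 Preliminary Tools

**Stochastic gradient descent.** Let $\vartheta_1=0$, and let $\vartheta_{t+1}$ be the projection of $\vartheta_t-g_t/t$ onto the unit ball. Suppose that, given the past, $g_t$ has mean $\Sigma(\vartheta_t-\theta)$ and second moment at most $B^2$. Then $a_t=\mathbb E\|\vartheta_t-\theta\|^2$ satisfies $a_{t+1}\le(1-2/t)a_t+B^2/t^2$. Induction gives
$$\mathbb E\|\vartheta_{t+1}-\theta\|^2\le B^2/t. \tag{1}$$

**Minibatch gradients.** For fixed $\vartheta$ and $k\le d$ independent samples,
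$$\Big\|\frac1k\sum_{i=1}^kx_i(x_i^T\vartheta-y_i)\Big\|_{L^4}\le C\sqrt{d/k}\,(1+\|\vartheta\|). \tag{2}$$
Indeed, the mean has norm at most $2(1+\|\vartheta\|)$. Each summand has $L^4$ norm at most $C\sqrt d(1+\|\vartheta\|)$ by Cauchy–Schwarz. Expanding the fourth power of the norm of the centered sum gives (2).

**Fano's inequality.** A Euclidean ball of radius $1/2$ covers at most a $2^{-(q-1)}$ fraction of the sphere $S^{q-1}$. Hence, by [13], if $\omega$ is uniform on $S^{q-1}$ and $\hat\omega$ is a function of $\Pi$, then
$$\mathbb P\big(\|\hat\omega-\omega\|\le\tfrac12\big)\le\frac{I(\omega;\Pi)+\log2}{(q-1)\log2}. \tag{3}$$
The right side is at most $1/2$ when $q\ge10$ and $I(\omega;\Pi)\le q/10$.

### 6.2 Proof of Proposition 1

The Cauchy density cancels the prefactor, so $\mathbb EQ(t)=\int(\mathbf 1\{z<t\}-\mathbf 1\{z<0\})\,dz=t$. The value $Q(t)$ is nonzero only if $|\zeta|\le|t|$, which gives the pointwise bound. Each coordinate of $\sqrt d\,Og/B$ has second moment at most $1$ and fourth moment at most $3$. Therefore $\mathbb E\|Q_B(g)\|^2\le\pi^2B^2(1+2+3)$. ∎

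### 6.3 Upper Bounds

**Proof of Theorem 2(a).** Given $(x,y)$, the two factors of the gradient estimate are independent, so the estimate is unbiased. Their conditional second moments are at most
$$\pi^2\sum_j(1+x_j^2)^2\qquad\text{and}\qquad(x^T\vartheta-y)^2+\pi^2\sum_j\vartheta_j^2(1+x_j^2)^2+\pi^2(1+y^2)^2 .$$
For $\|\vartheta\|\le1$, these quantities have $L^2$ norms $O(d)$ and $O(1)$. Apply (1) with $B^2=Cd$ and at least $cM\min\{n,b/d\}$ steps. ∎

**Proof of Theorem 2(b).** Part (a) covers bounded $\ell$, so we may assume that $\ell$ and $d$ are large. Take $L=\lfloor\ell/6\rfloor$ and $k=\lfloor n/L\rfloor$. Then $1\le L\le\log d\le d/n$ and $k\ge n/(2L)$. Put $T=I-\Sigma/2$, so that $\|T\|\le1/2$.

The last local iterate has mean $\theta-T^L\theta$. By (2), its squared $L^4$ norm is at most
$$(Cd/k)^L\le(d/n)^{3L}\le\sqrt d .$$
With $B=d^{1/4}$, the server's average estimates $\theta-T^L\theta$ with mean squared error at most $C\sqrt d/M$.

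It remains to estimate $T^L\theta$. Half of the forwarded samples give, as in part (a), a vector $\tilde\theta$ in the unit ball with mean squared error at most $Cd/M$. Split the other half into $L$ groups. Let $\hat T_j$ be the average of $I-Q(x)Q'(x)^T/2$ over group $j$. These matrices are independent and unbiased, and
$$\mathbb E\|(\hat T_j-T)v\|^2\le\delta\|v\|^2,\qquad\delta=CLd/M\le1/4 .$$
For $v_j=\hat T_j\cdots\hat T_1\tilde\theta$, it follows that $\mathbb E\|v_j\|^2\le2^{-j}$ and
$$\mathbb E\|v_j-T^j\tilde\theta\|^2\le\tfrac14\mathbb E\|v_{j-1}-T^{j-1}\tilde\theta\|^2+\delta\,2^{-(j-1)} .$$
Thus $\mathbb E\|v_L-T^L\theta\|^2\le CL^22^{-L}d/M$. The server adds $v_L$ to its average. Since $\ell\le\log d$, both errors are at most $Ce^{-c\ell}d/M$. ∎

**Proof of Theorem 2(c).** A local solution $\hat\theta_i$ is unbiased, and $\|\Sigma^{1/2}(\hat\theta_i-\theta)\|^2/\sigma^2$ is distributed as a ratio of independent variables $\chi^2_d/\chi^2_{n-d+1}$. The second moment of this ratio is
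$$\frac{d(d+2)}{(n-d-1)(n-d-3)}\le C .$$
Apply Proposition 1 with constant $B$ and average. ∎

**Proof of Proposition 3.** Take $B=C\sqrt{d/n}$. If $\Sigma$ is known, each machine sends $Q_B(n^{-1}\sum_ix_iy_i)$, and the server multiplies the average by $\Sigma^{-1}$. In the sequential case, machine $t$ computes $\vartheta_t$ from the earlier messages and sends its minibatch gradient through $Q_B$. The bounds follow from Proposition 1, (1) and (2). ∎

### 6.4 Lower Bounds

Fix $\alpha\in(0,1)$. Throughout, $n\le(1-\alpha)d$ and $d$ is sufficiently large in terms of $\alpha$.

**Parameters.** Set
$$q=\lfloor\alpha d/2\rfloor,\qquad p=d-q,\qquad\gamma=n/p\le1-\alpha/2 .$$
Choose $\rho=\rho(\alpha)\in(0,1/20]$ small enough that $\frac{1+\rho}{1-2\rho}(1+2\sqrt\rho)\sqrt{1-\alpha/2}<1$. Define
$$\mu=(1+2\sqrt\rho)\sqrt\gamma+d^{-1/9},\qquad\beta=\frac{1+\rho}{1-2\rho}\,\mu .$$
Then $\sqrt\gamma\le\mu\le\beta\le1-c$.

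Let $L\ge1$ be an integer and $K=L+1$. For $j=0,\dots,L$, put
$$\lambda_j=\frac{\rho j}L,\qquad s_j=\Big(2^{-L}\binom Lj\Big)^{1/2},\qquad w_j=(-1)^js_j,$$
and let $\Lambda=\operatorname{diag}(\lambda_j)$. Both $s$ and $w$ are unit vectors. The functional $\Delta f=\sum_jw_js_jf(\lambda_j)$ is a scaled finite difference of order $L$. Hence, for smooth real $f$,
$$\Delta f=\Big(\frac{-\rho}{2L}\Big)^Lf^{(L)}(\lambda_*)\quad\text{for some }\lambda_*\in[0,\rho]. \tag{4}$$
The finite difference of $1/(1+\lambda)$ is explicit:
$$a:=w^T(I+\Lambda)^{-1}s=\frac{L!\,(\rho/2L)^L}{\prod_{j=1}^L(1+\lambda_j)}\in\big[(\rho/6)^L,\,1\big]. \tag{5}$$
We will only use values of $L$ that satisfy
$$a^2/L^2\ge48/d. \tag{6}$$

**The hard distributions.** Let $0<\tau\le\sqrt\alpha/20$, so that $\tau^2(1+16d/q)\le1/4$. Draw $V\in\mathbb R^{p\times K}$ with independent $\mathcal N(0,1/p)$ entries, and independently draw $u\sim\mathcal N(0,I_q/q)$. These parameters are common to all machines. Given them, a sample is
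$$x=Az+g,\qquad y=s^Tz+\xi,\qquad A=\begin{pmatrix}V\Lambda^{1/2}\\ \tau uw^T\end{pmatrix},$$
where $z\in\mathbb R^K$, $g\in\mathbb R^d$ and $\xi\in\mathbb R$ are independent standard Gaussians.

Write $S=(V,\|u\|)$ and $\omega=u/\|u\|$. The direction $\omega$ is uniform and independent of $S$. Define the event
$$\mathcal G=\big\{\|V^TV-I\|\le a,\ \ \tfrac12\le\|u\|\le2\big\}.$$

**Lemma 7 (Separation).** *Under (6), $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, the law of $(x,y)$ belongs to $\mathcal P$, and the last $q$ coordinates of $\theta$ equal $t(S)\,\omega$ for a scalar $t(S)\ge\tau a/8$.*

*Proof.* We have $\mathbb E\|V^TV-I\|_F^2=K(K+1)/p\le12L^2/d\le a^2/4$. Markov's inequality and the concentration of $\|u\|$ give the first claim.

The pair $(x,y)$ is jointly Gaussian, with
$$\Sigma=I+AA^T,\qquad\theta=A(I+A^TA)^{-1}s,\qquad\sigma^2=1+s^T(I+A^TA)^{-1}s .$$
Thus $\|\theta\|\le1/2$ and $\sigma^2\in[1,2]$. On $\mathcal G$, also $\|A\|^2\le2\rho+4\tau^2\le1$.

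Let $R=(I+\Lambda^{1/2}V^TV\Lambda^{1/2})^{-1}$. By the Sherman–Morrison formula, the last block of $\theta$ is $t(S)\omega$ with
$$t(S)=\frac{\tau\|u\|\,w^TRs}{1+\tau^2\|u\|^2\,w^TRw}.$$
On $\mathcal G$, the resolvent identity gives $\|R-(I+\Lambda)^{-1}\|\le\rho a$, so $w^TRs\ge a/2$. The denominator is at most $2$. ∎

Now consider one machine, and split its feature matrix into blocks of widths $p$ and $q$. Its data are $D=(X,W,Y)$, where
$$X=Z\Lambda^{1/2}V^T+G,\qquad W=\tau ru^T+H,\qquad Y=Zs+\xi,\qquad r=Zw. \tag{7}$$
Here $Z\in\mathbb R^{n\times K}$, $G$, $H$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries.

The central lemma says that the machine cannot predict the direction of $r$. Expectations in it are under the prior above, without conditioning on $\mathcal G$.

**Lemma 8 (Posterior second moment).** *Under (6),*
$$\mathbb E\Big[\|W\|^2\,\big\|\mathbb E[rr^T\mid D]\big\|\Big]\le Cd\,\Psi,\qquad\Psi=L^2+n\,a^2\beta^{2L}.$$

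A machine that knew $r$ would have $n$ in place of $\Psi$. Two contraction inequalities turn the lemma into an information bound. The first is an entropy form of the Brascamp–Lieb inequality in [7].

**Lemma 9 (Contraction along a random direction).** *Let $U$ be Haar distributed on $SO(q)$, and let $\Pi$ be a function of $U$ with at most $2^b$ values. For a fixed unit vector $e$, write $\iota(e)=I(Ue;\Pi)$. Then every random vector $h\in\mathbb R^q$ with finite second moment satisfies*
$$\mathbb E\big[\|h\|^2\,\iota(h/\|h\|)\big]\le2b\log2\cdot\|\mathbb Ehh^T\|,$$
*where the integrand is zero at $h=0$.*

**Lemma 10 (Contraction on the sphere).** *Let $\psi$ be uniform on $S^{q-1}$, with $q\ge3$. Given $\psi$, let $\omega\in S^{q-1}$ have density proportional to $e^{\kappa\psi^T\omega}$. If $\Pi$ takes finitely many values and is conditionally independent of $\omega$ given $\psi$, then*
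$$I(\omega;\Pi)\le\frac{\kappa^2}{(q-2)^2}\,I(\psi;\Pi).$$

Lemmas 8–10 are proved in Appendix B. They yield the following bound, from which both theorems follow.

**Proposition 11.** *For every $L$ satisfying (6),*
$$\mathcal R(M,n,b)\ge c\min\Big\{a^2,\ \ \frac{d^2}{Mb}\cdot\frac{a^2}{L^2},\ \ \frac{d^2}{Mbn}\,\beta^{-2L}\Big\}.$$

*Proof.* We bound the Bayes risk under the prior conditioned on $\mathcal G$. We may therefore fix the seed and assume that the protocol is deterministic. Write $I_S$ for mutual information conditional on the realized value of $S$. The main step is to show that each message $\Pi$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,I_S(\omega;\Pi)\big]\le C\tau^2b\,\Psi/d. \tag{8}$$

Generate $(V,u_0,Z,X,W_0,Y)$ according to (7). Draw an independent Haar matrix $U\in SO(q)$, and set
$$u=Uu_0,\qquad W=W_0U^T .$$
By rotational invariance, $(V,u,Z,X,W,Y)$ again has the law (7). Put $D_0=(X,W_0,Y)$ and $\mathcal F=(S,Z,D_0)$. Since $U$ is Haar, $\omega$ is independent of $\mathcal F$. The chain rule therefore gives
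$$I_S(\omega;\Pi)\le\mathbb E\big[I_{\mathcal F}(\omega;\Pi)\mid S\big].$$

Given $\mathcal F$, the direction $\omega_0=u_0/\|u_0\|$ has density proportional to $e^{h^T\omega_0}$, where
$$h=\tau\|u\|\,W_0^Tr .$$
The matrix $U$ is still Haar and independent of $\omega_0$. The message is a function of $U$, and this function is determined by $D_0$ alone. Let $\iota_{D_0}$ be the corresponding quantity in Lemma 9. Given $\mathcal F$ and $U$, the density of $\omega=U\omega_0$ is proportional to $e^{(Uh)^T\omega}$. Lemma 10, with $\psi=Uh/\|h\|$ and $\kappa=\|h\|$, gives
$$I_{\mathcal F}(\omega;\Pi)\le\frac{\|h\|^2}{(q-2)^2}\,\iota_{D_0}(h/\|h\|).$$

Now condition only on $D_0$, and apply Lemma 9 to the vector $\mathbf 1_{\mathcal G}h$. Since
$$\mathbb E[\mathbf 1_{\mathcal G}hh^T\mid D_0]\preceq4\tau^2\,W_0^T\,\mathbb E[rr^T\mid D_0]\,W_0,$$
we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G}I_S(\omega;\Pi)\big]\le\frac{8\tau^2b\log2}{(q-2)^2}\ \mathbb E\Big[\|W_0\|^2\,\big\|\mathbb E[rr^T\mid D_0]\big\|\Big].$$
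Lemma 8 now proves (8).

The messages are independent given $(S,\omega)$, so their information about $\omega$ is subadditive. As $\mathbb P(\mathcal G)\ge1/2$,
$$\mathbb E\big[I_S(\omega;\Pi_1,\dots,\Pi_M)\mid\mathcal G\big]\le C\tau^2Mb\,\Psi/d .$$
Choose $\tau^2=c\min\{1,d^2/(Mb\Psi)\}$, with $c$ small enough that $\tau$ is admissible and the right side is at most $q/10$. Apply (3) for each value of $S$, taking $\hat\omega$ to be the last block of $\hat\theta$ divided by $t(S)$, and average over $\mathcal G$. By Lemma 7, $\|\hat\theta-\theta\|\ge\tau a/16$ with probability at least $1/2$. The risk is thus at least $c\tau^2a^2$, and substituting $\Psi$ finishes the proof. ∎

**Proof of Theorem 4.** Take $\alpha=1/2$, so that all constants are universal. We have both $\beta\le1-c$ and $\beta\le C(n/d)^{1/9}$. Together these give $\beta\le(n/d)^{c_1}$ for some $c_1>0$.

Set $L=\lceil\ell/c_1\rceil$. Then $\beta^L\le1/d$, so the third term in Proposition 11 is at least $d^2/(Mb)$. By (5),
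$$a^2\ge a^2/L^2\ge e^{-C\ell}=d^{-C/\log(d/n)}.$$
If $\gamma_0$ is small enough, the right side is at least $d^{-1/2}$, and $d\ge1/\gamma_0$ is large. Hence (6) holds and Proposition 11 applies. Its leading constant can be absorbed into $e^{-C\ell}$ because $\ell\ge1$. ∎

**Proof of Corollary 5.** For the centralized lower bound, take $\Sigma=I$, $\sigma=1$ and $\theta=t\omega$, with $\omega$ uniform on $S^{d-1}$. The pooled data carry at most $Mnt^2/2$ nats about $\omega$. With $t^2=\min\{1,d/(5Mn)\}$, inequality (3) gives $\mathcal R\ge t^2/8$.

In part (a), $\ell\le1/\alpha$. The rate follows from the centralized bound, Theorem 4, Theorem 2(a) and the estimator $\hat\theta=0$.

Whenever $\varepsilon<e^{-C\ell}$, Theorem 4 forces $Mb\ge e^{-C\ell}d^2/\varepsilon$. This condition holds in part (a) for $\varepsilon\le c$. It holds in part (b) because $\ell\le\log d/\log\log d$ there. For the upper bounds on $\mathcal C(\varepsilon)$, use Theorem 2(a) with $b=3d$ and $M=\lceil Cd/\varepsilon\rceil$, or Theorem 2(b) with $M=\lceil Ce^{-c\ell}d/\varepsilon\rceil\ge d^{2-o(1)}$. ∎

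**Proof of Theorem 6.** By (5), $a^2/L^2\ge e^{-C_1L}$ for some $C_1=C_1(\alpha)$. Put $m=\min\{M,d\}$ and $L=1+\lfloor\log m/(2C_1)\rfloor$. Then $a^2/L^2\ge cm^{-1/2}$, so (6) holds for large $d$. Also $\beta^{-2L}\ge m^c$.

Let $R_0=d/(Mb)$, which is at most $1/m$ because $b\ge d$. The three terms in Proposition 11 are at least $cm^{1/2}R_0$, $cm^{1/2}R_0$ and $m^cR_0$, respectively. ∎

## 7 Conclusions

When local samples are polynomially fewer than the features and the covariance is unknown, one-shot linear regression costs as much communication as sending the data. In the proportional regime, messages of length $O(d)$ become sufficient exactly when the local least squares problems become overdetermined. Below that point, Proposition 3 shows that interaction or knowledge of the covariance restores the centralized rate.

Two questions remain. For $n=\gamma d$ with fixed $\gamma<1$, we prove a polynomial loss but do not identify its exponent. For $b\ll d$, Theorem 4 still holds, but we have no matching protocol.

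## A Deviation Bounds

For a nonnegative function $f$ on a probability space, write $\operatorname{Ent}(f)=\int f\log f-(\int f)\log\int f$.

**Fact A (Gaussian matrices [19]).** Let a $k\times m$ matrix, with $k\le m$, have independent standard Gaussian entries. With probability at least $1-2e^{-t^2/2}$, its $k$ singular values lie within $\sqrt k+t$ of $\sqrt m$.

**Fact B (Variance inequality [8]).** A density proportional to $e^{-\Phi}$, with $\nabla^2\Phi\succeq\kappa I$ everywhere and $\kappa>0$, has covariance at most $\kappa^{-1}I$.

**Fact C (Logarithmic Sobolev inequality [5]).** Under the uniform measure on $S^{q-1}$, $q\ge3$, every smooth positive $f$ satisfies
$$\operatorname{Ent}(f)\le\frac1{2(q-2)}\int\frac{\|\nabla f\|^2}f .$$

**Fact D (Change of measure).** If $\mathbb E_Pe^{tX}\le e^{t^2v/2}$ for all real $t$, then $(\mathbb E_{P'}X)^2\le2v\,\mathrm{KL}(P'\|P)$. This follows from the variational formula for KL divergence. A coordinate of a uniform point on $S^{k-1}$ satisfies the hypothesis with $v=1/k$.

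## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 8

Let $\Gamma=XX^T/p$. Let $\mathcal A$ be the event, determined by $D$, that $\|W\|^2\le16d$ and that every eigenvalue $x$ of $\Gamma$ satisfies
$$|x-1-\gamma|\le\mu+\gamma/\mu. \tag{9}$$
On $\mathcal A$ we have $\|\Gamma\|\le4$ and $\tau^2(1+\|W\|^2/q)\le1/4$. We first show that $\mathcal A$ is likely, then bound the posterior covariance and mean of $r$ on it.

**Step 1: the event $\mathcal A$.** Given $V$, the rows of $X$ are independent with covariance $I+V\Lambda V^T$. So, for a standard Gaussian $n\times p$ matrix $G_0$ independent of $V$,
$$\Gamma\overset d=\frac{G_0G_0^T}p+\frac{(G_0V)\Lambda(G_0V)^T}p .$$
Condition (6) implies $K\le\sqrt p$. Apply Fact A with $t=p^{1/4}$. Except with probability $Ce^{-\sqrt p/2}$, the eigenvalues of the first term lie within $2\sqrt\gamma+Cp^{-1/4}$ of $1+\gamma$, and
$$\|V\|^2\le2,\qquad\|G_0V\|\le\|V\|\,(\sqrt n+2p^{1/4}).$$
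Every eigenvalue of $\Gamma$ then satisfies $|x-1-\gamma|\le2\sqrt\gamma+2\rho\gamma+Cp^{-1/4}$. This implies (9) for large $d$, because
$$\mu+\gamma/\mu-2\sqrt\gamma=(\mu-\sqrt\gamma)^2/\mu\ge4\rho\gamma+d^{-2/9}.$$
With the same probability bound, $\|r\|\le2\sqrt d$, $\|u\|\le2$ and $\|H\|\le3\sqrt d$, which give $\|W\|\le4\sqrt d$. Hence $\mathbb P(\mathcal A^c)\le Ce^{-\sqrt p/2}$. The moment $\mathbb E\|W\|^4\|r\|^4$ is polynomially bounded in $d$, so Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal A^c}\|W\|^2\|r\|^2\big]\le1. \tag{10}$$

**Step 2: the posterior covariance.** Integrate out the Gaussian variables $V$ and $u$. Up to a constant, the negative log density of $Z$ given $D$ is
$$\tfrac12\|Z\|_F^2+\tfrac12\|Y-Zs\|^2+\Phi_p(Z\Lambda^{1/2};X)+\Phi_q(\tau Zw;W), \tag{11}$$
where
$$\Phi_p(B;X)=\tfrac p2\log\det P+\tfrac12\operatorname{tr}(P^{-1}XX^T),\qquad P=I+BB^T/p .$$
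Differentiate along $B+tE$ at $t=0$. Then $P'=(EB^T+BE^T)/p$ and $P''=2EE^T/p$. Since $\|P^{-1/2}B\|\le\sqrt p$,
$$(\log\det P)''=\tfrac2p\|P^{-1/2}E\|_F^2-\|P^{-1/2}P'P^{-1/2}\|_F^2\ge-\tfrac2p\|P^{-1/2}E\|_F^2\ge-\tfrac2p\|E\|_F^2 .$$
Moreover,
$$(P^{-1})''=2P^{-1}P'P^{-1}P'P^{-1}-P^{-1}P''P^{-1}\succeq-P^{-1}P''P^{-1}.$$
Together these give $\Phi_p''\ge-(1+\|X\|^2/p)\|E\|_F^2$.

On $\mathcal A$, the Hessian of (11) is therefore at least $(1-5\rho-\frac14)I\succeq\frac12I$ everywhere. As $\|w\|=1$, Fact B yields
$$\operatorname{Cov}(r\mid D)\preceq2I\quad\text{on }\mathcal A. \tag{12}$$

**Step 3: equations for the posterior mean.** A bar denotes expectation given $D$. Let $z_j$ and $v_j$ be the columns of $Z$ and $V$. The joint posterior density of $(Z,V,u)$ is proportional to
$$\exp\Big(-\tfrac12\big[\|Z\|_F^2+p\|V\|_F^2+q\|u\|^2+\|G\|_F^2+\|H\|_F^2+\|\xi\|^2\big]\Big),$$
where $G,H,\xi$ are the residuals determined by (7). The exponent is a polynomial and the density has Gaussian decay, so each partial derivative of the density integrates to zero. This gives
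$$\bar z_j=\sqrt{\lambda_j}\,\overline{Gv_j}+w_j\tau\,\overline{Hu}+s_j\bar\xi,\qquad p\,\bar v_j=\sqrt{\lambda_j}\,\overline{G^Tz_j},\qquad q\,\bar u=\tau\,\overline{H^Tr}. \tag{13}$$

By (7),
$$\begin{aligned}Gv_j&=Xv_j-\sqrt{\lambda_j}\,z_j-e_j,&\qquad G^Tz_j&=X^Tz_j-n\sqrt{\lambda_j}\,v_j-f_j,\\ Hu&=Wu-\tau r-e,&\qquad H^Tr&=W^Tr-n\tau u-f.\end{aligned}$$
Here $e_j$ and $f_j$ are the $j$th columns of $Z\Lambda^{1/2}(V^TV-I)$ and $V\Lambda^{1/2}(Z^TZ-nI)$, while $e=\tau(\|u\|^2-1)r$ and $f=\tau(\|r\|^2-n)u$. The prior independence of $Z$, $V$ and $u$ gives
$$\mathbb E\|e_j\|^2\le\frac{(K+1)n}p,\quad\mathbb E\|f_j\|^2\le(K+1)n,\quad\mathbb E\|e\|^2\le\frac{2n}q,\quad\mathbb E\|f\|^2\le2n. \tag{14}$$
By Jensen's inequality, the same bounds hold for their posterior means.

The last two equations in (13) become
$$\bar v_j=\frac{\sqrt{\lambda_j}\,(X^T\bar z_j-\bar f_j)}{p+n\lambda_j},\qquad\bar u=\frac{\tau(W^T\bar r-\bar f)}{q+n\tau^2}. \tag{15}$$
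Substituting $\bar v_j$ into the first equation gives
$$\Big[(1+\lambda_j)I-\frac{\lambda_j}{1+\gamma\lambda_j}\Gamma\Big]\bar z_j=s_j\bar\xi+w_j\tau\,\overline{Hu}-\epsilon_j,\qquad\epsilon_j=\sqrt{\lambda_j}\,\bar e_j+\frac{\lambda_jX\bar f_j}{p+n\lambda_j}.$$
On $\mathcal A$, the matrix in brackets is at least $I/2$. Its inverse is $F_j=F(\lambda_j,\Gamma)$, where
$$F(\lambda,x)=\frac{1+\gamma\lambda}{1-(x-1-\gamma)\lambda+\gamma\lambda^2}.$$
Multiplying by $w_jF_j$ and summing over $j$, we find
$$\bar r=\Big(\sum_jw_js_jF_j\Big)\bar\xi+\Big(\sum_jw_j^2F_j\Big)\tau\,\overline{Hu}-\sum_jw_jF_j\epsilon_j,\qquad\|F_j\|\le2. \tag{16}$$

**Step 4: cancellation.** Fix $x$ satisfying (9). Factor the denominator of $F$ as $(1-\mu_1\lambda)(1-\mu_2\lambda)$, where $\mu_1\mu_2=\gamma$ and $\mu_1+\mu_2=x-1-\gamma$. If $\mu_1,\mu_2$ are not real, both have modulus $\sqrt\gamma\le\mu$. If they are real, they have the same sign. Since $t+\gamma/t$ increases for $t\ge\sqrt\gamma$, (9) again gives $|\mu_1|,|\mu_2|\le\mu$.

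It follows that $F(\cdot,x)$ is analytic and bounded by $2/\rho^2$ on the disc $|\lambda|\le(1-\rho)/\mu$. This disc contains the disc of radius $(1-2\rho)/\mu$ about any point of $[0,\rho]$. Cauchy's estimate, (4) and (5) give
$$|\Delta F(\cdot,x)|\le\frac2{\rho^2}\,L!\Big(\frac\rho{2L}\Big)^L\Big(\frac\mu{1-2\rho}\Big)^L\le\frac2{\rho^2}\,a\beta^L .$$
By the spectral theorem, $\|\sum_jw_js_jF_j\|\le Ca\beta^L$ on $\mathcal A$.

This is the step that needs $n<p$. Otherwise $\Gamma$ can have the eigenvalue zero, where $F(\lambda,0)=1/(1+\lambda)$ and $\Delta F(\cdot,0)=a$.

**Step 5: conclusion.** On $\mathcal A$, the identity $\overline{Hu}=W\bar u-\tau\bar r-\bar e$ and (15) give
$$\|\tau\,\overline{Hu}\|\le\tfrac14\|\bar r\|+\|\bar e\|+\frac{4\sqrt d}q\|\bar f\| .$$
Also $\|\epsilon_j\|\le\|\bar e_j\|+2\|\bar f_j\|/\sqrt p$. Insert these bounds into (16) and move $\frac12\|\bar r\|$ to the left:
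$$\tfrac12\|\bar r\|\le Ca\beta^L\|\bar\xi\|+2\|\bar e\|+\frac{8\sqrt d}q\|\bar f\|+2\Big(\sum_j\|\epsilon_j\|^2\Big)^{1/2}.$$
Using $\mathbb E\|\bar\xi\|^2\le n$ and (14), we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\bar r\|^2\big]\le C\big(na^2\beta^{2L}+L^2\big)=C\Psi .$$
On $\mathcal A$, (12) gives $\|\mathbb E[rr^T\mid D]\|\le2+\|\bar r\|^2$, and $\|W\|^2\le16d$. On $\mathcal A^c$, use $\|\mathbb E[rr^T\mid D]\|\le\mathbb E[\|r\|^2\mid D]$ and (10). ∎

### B.2 Proof of Lemma 9

We follow the semigroup method of [7]. For smooth $f$ on $SO(q)$, define the skew-symmetric matrix $\nabla f(U)$ by
$$\langle\nabla f(U),\Omega\rangle_F=\frac{d}{dt}f(e^{t\Omega}U)\Big|_{t=0}\qquad\text{for all skew-symmetric }\Omega .$$
Let $J(f)=\int\|\nabla f\|_F^2/f$, with respect to Haar measure, and let $P_t$ be the associated heat semigroup. For every bounded probability density $f$, de Bruijn's identity [5] states that
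$$\operatorname{Ent}(f)=\int_0^\infty J(P_tf)\,dt. \tag{17}$$

For a unit vector $e$, put $f_e(U)=\int f(UO)\,dO$, where $O$ is Haar on the stabilizer of $e$. This function depends only on $Ue$, and it is the density of $Ue$ when $U$ has density $f$. Both $\nabla$ and $P_t$ commute with right translations, so they commute with $f\mapsto f_e$.

Suppose first that $f$ is smooth and positive. The matrix $\nabla f_e(U)$ is orthogonal to every skew-symmetric matrix that annihilates $Ue$. It therefore has the form $v(Ue)^T-(Ue)v^T$ with $v\perp Ue$, which gives
$$\|\nabla f_e(U)\|_F^2=2\|\nabla f_e(U)\,Ue\|^2 .$$
Apply Cauchy–Schwarz to the integral over $O$, using $UOe=Ue$, and then integrate over $U$. The result is
$$J(f_e)\le2\int\frac{\|\nabla f(U)\,Ue\|^2}{f(U)}\,dU .$$
Set $e=h/\|h\|$, multiply by $\|h\|^2$, and average over $h$:
$$\mathbb E\big[\|h\|^2J(f_{h/\|h\|})\big]\le2\|\mathbb Ehh^T\|\,J(f).$$
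Applying this to $P_tf$ and using (17) gives, for every bounded density,
$$\mathbb E\big[\|h\|^2\operatorname{Ent}(f_{h/\|h\|})\big]\le2\|\mathbb Ehh^T\|\operatorname{Ent}(f).$$
Finally, let $f$ be the density of $U$ given $\Pi=\pi$, and average over $\pi$. The entropy on the left averages to $\iota(h/\|h\|)$. The entropy on the right averages to $I(U;\Pi)\le b\log2$. ∎

### B.3 Proof of Lemma 10

We bound mutual information by Fisher information as in [1], and then bound the Fisher information using a sub-Gaussian score as in [6].

The joint law of $(\psi,\omega)$ is symmetric, so $\omega$ is uniform. For each value $\pi$ of positive probability, the function
$$f_\pi(\omega)=\mathbb P(\Pi=\pi\mid\omega)\ \propto\int\mathbb P(\Pi=\pi\mid\psi)\,e^{\kappa\psi^T\omega}\,d\psi$$
is smooth and positive. Its spherical gradient satisfies
$$\nabla\log f_\pi(\omega)=\kappa\,m(\omega,\pi),\qquad m(\omega,\pi)=(I-\omega\omega^T)\,\mathbb E[\psi\mid\omega,\Pi=\pi].$$
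By Fact C,
$$I(\omega;\Pi)=\sum_\pi\operatorname{Ent}(f_\pi)\le\frac{\kappa^2}{2(q-2)}\,\mathbb E\|m(\omega,\Pi)\|^2 .$$

Given $\omega$ and $\psi^T\omega$, the component of $\psi$ orthogonal to $\omega$ is uniform on a sphere of radius at most one in a space of dimension $q-1$. So, given $\omega$, Fact D applies to $e^T\psi$ with $v=1/(q-1)$, for every unit vector $e\perp\omega$. Taking $e$ in the direction of $m(\omega,\pi)$ and averaging gives
$$\mathbb E\|m(\omega,\Pi)\|^2\le\frac2{q-1}\,I(\psi;\Pi\mid\omega).$$
By conditional independence, $I(\psi;\Pi\mid\omega)=I(\psi;\Pi)-I(\omega;\Pi)\le I(\psi;\Pi)$. Combining the last three bounds proves the lemma. ∎
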